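# Learnable sets need not be shy: A characterization and an exact threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noguchi (2015) characterizes the sets of probability measures with which a prior weakly merges. He asks whether his canonical learnable sets are *shy*, that is, negligible in the sense of Anderson and Zame (2001), among conditional probability systems with the supremum norm. I show that they never are. The set that a prior learns fails to be shy if and only if it contains a process whose conditional probabilities are bounded away from zero. On the other hand, any prescribed bound on cumulative forecast loss makes the set shy. For priors whose forecasts are bounded away from zero, I determine exactly how many dimensions are needed to certify this. For such beliefs in repeated games with perfect monitoring, I also show that the uniformly learned strategies form a non-shy set.

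**Keywords.** Bayesian learning, weak merging, shyness, prevalence, repeated games.

**JEL classification.** C72, C73, D83.

## 1. Introduction

A prior weakly merges with a stochastic process if its forecasts of the next state eventually become accurate (Kalai and Lehrer 1994). No prior does so with every process. Noguchi (2015) shows that a set of finite-state processes can be learned by one prior exactly when it lies in a set $\mathrm{EG}(\{\mathcal P_i\}_i)$ of processes *eventually generated* by countably many conditioning rules.

In his Section 6, Noguchi asks how large such a set is. He argues that the usual topological criteria are poorly suited to the question and proposes shyness, an infinite-dimensional analogue of Lebesgue measure zero. He reports that, in the supremum norm, the set is shy if eventual generation is required along *every* path. He leaves open whether this extends to $\mathrm{EG}(\{\mathcal P_i\}_i)$ itself, where it is required along *almost* every path.

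I show that the extension fails for every family of conditioning rules, and I identify what can be recovered. Call a process *uniformly mixed* if its conditional probabilities are bounded away from zero. There are three results.

First, the set learned by a prior is non-shy if and only if it contains a uniformly mixed process (Theorem 1). Even a forecaster who always predicts a fair coin learns a non-shy set.

Second, suppose that the cumulative loss from errors larger than $\varepsilon$ must stay asymptotically within a budget $b(\varepsilon)$. The set learned within the budget is shy for every prior and every $b$. For a uniformly mixed prior, Lebesgue measure on some $d$-dimensional subspace certifies this if and only if
$$d>\liminf_{\varepsilon\to0}\frac{b(\varepsilon)}{\log(1/\varepsilon)}$$
(Theorem 2).

Third, in a repeated game with perfect monitoring, consider the opponents' strategies that a uniformly mixed belief learns regardless of the player's own strategy. This set contains a translated and rescaled copy of every separable set of strategies (Theorem 3).

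The idea behind non-shyness is as follows. A proof of shyness needs a random perturbation that, added to any base process, almost never produces a member of the set. But the base process may depend on history. It can estimate the perturbation from the realized states and subtract the estimate. The perturbation is then asymptotically cancelled on the path of play, although it remains visible elsewhere. This is why "every path" and "almost every path" lead to opposite answers.

Earlier work on the size of learnable sets mainly concerns Baire category and finds that successful learning is exceptional (Miller and Sanchirico 1997, Belot 2020). Dekel and Feinberg (2006) obtain a related conclusion for tests of experts. Stinchcombe (n.d.) shows that, for a broad class of nonparametric regression schemes, only a shy set of targets is approximated at any prescribed rate. Theorem 2(i) is in the same spirit.

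My estimates adapt two standard arguments from information theory: the redundancy lower bound of Rissanen (1986) and the covering upper bound as in Yang and Barron (1999). Here they must allow for arbitrary history-dependent translations, and they must hold almost surely with matching constants. The proof of Theorem 3 adapts the betting method of Vovk, Takemura, and Shafer (2005) and Kosoy (2017) to a setting in which the estimate changes the data.

Section 2 describes the model. Section 3 gives the characterization, Section 4 treats budgets, and Section 5 treats repeated games. Section 6 concludes. The longer proofs are in the appendices.

## 2. Model

### 2.1 Basic model and notation

Let $S$ be a finite set with $\#S\ge2$. Let $H$ be the set of finite histories and $\mathbf H_\infty$ the set of infinite histories, and write $h_T=(s_1,\dots,s_T)$. The Euclidean norm on $\mathbb R^S$ is $|\cdot|$, and $e_s$ is the $s$th unit vector. Logarithms are natural.

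Let $X$ be the Banach space of bounded maps $x:H\to\mathbb R^S$, with $\|x\|:=\sup_h|x(h)|$. A *conditional probability system* (CPS) is a map $f:H\to\Delta(S)$. It induces a probability measure $\mu_f$ on $\mathbf H_\infty$. The set $C$ of all CPSs is closed, bounded, and convex in $X$.

Let $\Delta_\eta:=\{p\in\Delta(S): p[s]\ge\eta\text{ for all }s\}$, and let $C_\eta$ be the set of CPSs with values in $\Delta_\eta$. A CPS is *uniformly mixed* if it lies in $C_\eta$ for some $\eta>0$. The CPS that is uniform after every history is denoted by $u$.

### 2.2 Weak merging and eventual generation

A prior is identified with a CPS $g$. The set with which it weakly merges is
$$W(g):=\{f\in C:\ |f(h_T)-g(h_T)|\to0\quad\mu_f\text{-a.s.}\}.$$
The map $f\mapsto\mu_f$ is a measurable kernel. Hence $W(g)$ is Borel, as are the other sets defined below by almost sure path properties.

A *conditioning rule* is a finite partition of $H$. Let $\{\mathcal P_i\}_i$ be a nonempty countable family of conditioning rules. A CPS $f$ belongs to $\mathrm{EG}(\{\mathcal P_i\}_i)$ if, for every $\varepsilon>0$, there are an index $i$, a set $\mathbf Z$ with $\mu_f(\mathbf Z)=1$, and a function $T_0:\mathbf Z\to\mathbb N$ with the following property. On each class of $\mathcal P_i$, $f$ varies by at most $\varepsilon$ over the histories
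$$\{h_T:\ h_\infty\in\mathbf Z,\ T\ge T_0(h_\infty)\}.$$
For every such family there is a prior $g_F$ such that
$$W(u)\subseteq \mathrm{EG}(\{\mathcal P_i\}_i)\subseteq W(g_F).\tag{1}$$
The second inclusion is Proposition 2 of Noguchi (2015). For the first, take any $i$, and let $T_0$ be a time after which $|f(h_T)-u(h_T)|\le\varepsilon/2$.

### 2.3 Shyness

A *probe* is a Borel probability measure $\pi$ carried by a compact set $K\subseteq C$. It is a *$\delta$-witness* for a universally measurable set $E\subseteq C$ if
$$\pi\{k:\ x+\delta k\in E\}=0\quad\text{for every }x\in X.$$

**Definition 1.** A universally measurable set $E\subseteq C$ is *shy* if it has a $\delta$-witness for every $\delta\in(0,1)$. Any subset of such a set is also called shy. A set is *prevalent* if its complement in $C$ is shy.

Anderson and Zame (2001) require, for every $c\in C$, $\delta>0$, and neighborhood $U$ of $c$, a probability measure with compact support in $(c+\delta(C-c))\cap U$ that vanishes on all translates of $E$. Since $C$ is bounded and convex, the change of variables $k\mapsto c+\delta(k-c)$ shows that this is equivalent to Definition 1.

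**Definition 2.** Let $d\ge1$. A Borel set $E\subseteq C$ is *$d$-shy* if there is a $d$-dimensional subspace of $X$ whose Lebesgue measure is positive on some translate of $C$ and zero on every translate of $E$. It is *finitely shy* if it is $d$-shy for some $d$.

If $E$ is $d$-shy, then $C$ contains a translate of a closed ball of the subspace. The uniform distribution on that translate is a $\delta$-witness for every $\delta$. Thus finitely shy sets are shy.

Fix $v\in\mathbb R^S$ with $|v|=1$, $\sum_sv[s]=0$, and $v[s]\ne0$ for all $s$. I also regard $v$ as a constant element of $X$.

**Lemma 1.** *Each line $x+\mathbb Rv$ contains at most two CPSs that are not uniformly mixed. Hence a Borel subset of $C$ with no uniformly mixed member is $1$-shy.*

*Proof.* The set $\{t:x+tv\in C\}$ is an interval. If it contains $t-r$ and $t+r$ for some $r>0$, then $(x+tv)(h)[s]\ge r|v[s]|$ for all $h$ and $s$. So only the endpoints can fail to be uniformly mixed. For $x=u$, the interval has positive length. □

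### 2.4 Forecast loss

Let $D(p\|q):=\sum_sp[s]\log(p[s]/q[s])$. Along an infinite history, the loss from errors larger than $\varepsilon$ is
$$L(\varepsilon;f,g):=\sum_{T\ge0}\min\{1,D(f(h_T)\|g(h_T))\}\,\mathbf 1\{|f(h_T)-g(h_T)|>\varepsilon\}.$$
The truncation prevents a single forecast of zero from making the loss infinite.

For compact $K\subseteq C$, let $N(K,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover $K$. Put
$$\Gamma_K(\varepsilon):=\max\{\log N(K,\varepsilon),\ \log(1/\varepsilon)\}.$$

## 3. Characterization of a non-shy learnable set

### 3.1 Main result

**Theorem 1.** *For any prior $g$, the following are equivalent.*

*(i) $W(g)$ is not shy.*

*(ii) $W(g)$ is not $1$-shy.*

*(iii) $W(g)$ contains a uniformly mixed CPS.*

*(iv) There is $\delta\in(0,1)$ such that, for every probe $\pi$, some $x\in X$ satisfies $\pi\{k:x+\delta k\in W(g)\}=1$.*

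This answers Noguchi's question.

**Corollary 1.** *For every nonempty countable family of conditioning rules, $\mathrm{EG}(\{\mathcal P_i\}_i)$ is neither shy nor prevalent.*

*Proof.* Since $u\in W(u)$, Theorem 1 and (1) show that the set is not shy.

For each $h$, choose $s$ with $g_F(h)[s]\le1/2$, and put $f^\circ(h):=e_s$. For every $k\in C$, the CPS $\frac34f^\circ+\frac14k$ differs from $g_F$ by at least $1/4$ after every history. By (1), the complement of $\mathrm{EG}(\{\mathcal P_i\}_i)$ therefore contains a translate of $\frac14C$. No superset of this complement has a $\frac14$-witness. □

### 3.2 Offsetting a probe

The next proposition is the main construction. Any uniformly mixed process can be written as a mixture over a translated and rescaled copy of any probe, in such a way that it weakly merges with almost every component.

**Proposition 1.** *Let $f^*\in C_{2\eta}$ and $0<\delta\le\eta$, and let $\pi$ be a probe carried by $K$. There is $x\in X$ such that $f_k:=x+\delta k\in C_\eta$ for all $k\in C$, and the following hold.*

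*(a) $\int\mu_{f_k}\,d\pi(k)=\mu_{f^*}$.*

*(b) For $\pi$-almost every $k$, $f_k\in W(f^*)$.*

*(c) For every $\gamma\in(0,1)$ and $\pi$-almost every $k$,*
$$\limsup_{\varepsilon\to0}\frac{L(\varepsilon;f_k,f^*)}{\Gamma_K(\gamma\eta\varepsilon/2)}\le\frac1{(1-\gamma)^2}\qquad\mu_{f_k}\text{-a.s.}$$

I give the construction and prove (a) here. Define a CPS $\hat k$ and the CPSs $f_k$ jointly by
$$\hat k(h):=\frac{\int k(h)\,\mu_{f_k}(h)\,d\pi(k)}{\int\mu_{f_k}(h)\,d\pi(k)},\qquad f_k(h):=f^*(h)+\delta\big(k(h)-\hat k(h)\big).\tag{2}$$
This is a recursion on the length of $h$, because $\mu_{f_k}(h)$ involves $f_k$ only at shorter histories. At each step $\hat k(h)\in\Delta(S)$, so $f_k(h)\in\Delta_\eta$. The probabilities needed at the next step are therefore positive and continuous in $k$. Set $x:=f^*-\delta\hat k$.

By (2), the history $h*s$ obtained by appending $s$ to $h$ satisfies
$$\int\mu_{f_k}(h*s)\,d\pi=\int f_k(h)[s]\,\mu_{f_k}(h)\,d\pi=f^*(h)[s]\int\mu_{f_k}(h)\,d\pi.$$
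Induction on the length of $h$ gives (a). Parts (b) and (c) use the compactness of $K$ and are proved in Appendix B.

*Proof of Theorem 1.* The implications (iv)⇒(i)⇒(ii) follow from Section 2.3, and (ii)⇒(iii) is Lemma 1.

Assume (iii). Take $\eta>0$ and $f^*\in W(g)\cap C_{2\eta}$, and put $\delta:=\eta$. Given a probe $\pi$, apply Proposition 1. The event $\{|f^*(h_T)-g(h_T)|\to0\}$ has $\mu_{f^*}$-probability one. By (a), it has $\mu_{f_k}$-probability one for almost every $k$. Together with (b), this gives $f_k\in W(g)$ for almost every $k$. □

The argument applies to any almost sure property of the path.

**Corollary 2.** *For any measurable $\mathbf Z\subseteq\mathbf H_\infty$, the set $\{f:\mu_f(\mathbf Z)=1\}$ is shy if and only if it has no uniformly mixed member.*

*Proof.* If it has no such member, use Lemma 1. If $f^*$ is such a member, Proposition 1(a) shows that there is no $\delta$-witness for small $\delta$. □

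For example, suppose that an expert announces a uniformly mixed process to a test that accepts the truth with probability one. Then the announcement passes almost surely under a non-shy set of true processes. Dekel and Feinberg (2006) construct a test for which that set is of first category in the weak topology. Corollary 2 shows that no such test can make it shy.

## 4. Learning within a budget

### 4.1 An exact threshold

A *budget* is a nonincreasing function $b:(0,1)\to(0,\infty)$ with $b(\varepsilon)\to\infty$ as $\varepsilon\to0$. Define
$$W(g,b):=\Big\{f\in W(g):\ \limsup_{\varepsilon\to0}\frac{L(\varepsilon;f,g)}{b(\varepsilon)}\le1\quad\mu_f\text{-a.s.}\Big\}.$$

Every $f\in W(g)$ lies in some $W(g,b)$. Indeed, each $L(\varepsilon;f,g)$ is almost surely finite, so we can choose $b_j\uparrow\infty$ with $\mu_f(L(2^{-j-1};f,g)>b_j)\le2^{-j}$. Set $b:=b_j$ on $(2^{-j-1},2^{-j}]$ and apply the Borel–Cantelli lemma.

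**Theorem 2.**

*(i) For every prior $g$ and every budget $b$, $W(g,b)$ is shy.*

*(ii) Let $g$ be uniformly mixed and $d\ge1$. Then $W(g,b)$ is $d$-shy if and only if*
$$\liminf_{\varepsilon\to0}\frac{b(\varepsilon)}{\log(1/\varepsilon)}<d.\tag{3}$$
*The "if" part holds for every prior.*

*(iii) Let $g$ be uniformly mixed and $b(\varepsilon)=\varepsilon^{-\alpha}$ with $\alpha>0$. For each $\beta>\alpha$, some probe with $\log N(K,\varepsilon)=O(\varepsilon^{-\beta})$ is a $\delta$-witness for $W(g,b)$ for all $\delta\in(0,1)$. For sufficiently small $\delta$, no probe with $\log N(K,\varepsilon)=o(\varepsilon^{-\alpha})$ is a $\delta$-witness.*

For a uniformly mixed prior, the results give the following scale.

| Budget | Size of the learned set |
|---|---|
| $\kappa\log(1/\varepsilon)$ | finitely shy, with least dimension $\lfloor\kappa\rfloor+1$ |
| $b(\varepsilon)/\log(1/\varepsilon)\to\infty$ | shy, but not finitely shy |
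| none | not shy |

### 4.2 A lower bound on loss

Let $I$ be $\{1,\dots,d\}$ or $\mathbb N$. Partition the dates $\{0,1,\dots\}$ into infinite sets $(\mathbb T_n)_{n\in I}$. Take amplitudes $a_n>0$, with $a_n\to0$ if $I$ is infinite. For $\theta\in[0,1]^I$, define $y_\theta\in X$ by
$$y_\theta(h_T):=a_n\theta_nv\quad\text{for }T\in\mathbb T_n.$$
Let $\lambda$ be the product of uniform distributions on $[0,1]^I$, and put
$$\Phi(\varepsilon):=\sum_{n\in I}\max\{0,\log(a_n/\varepsilon)\}.$$
The next proposition bounds the loss from this perturbation from below, whatever translation is used to offset it.

**Proposition 2.** *Fix any prior $g$ and any $x\in X$, and put $f_\theta:=x+y_\theta$. For $\lambda$-almost every $\theta$ such that $f_\theta$ is a uniformly mixed member of $W(g)$,*
$$\sup_{R\ge1}\ \liminf_{\varepsilon\to0}\frac{L(\varepsilon;f_\theta,g)}{\Phi(R\varepsilon)}\ge1\qquad\mu_{f_\theta}\text{-a.s.}$$

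The proof is in Appendix C.

*Proof of Theorem 2.* (i) Let $a_0:=1/(2\#S)$. Choose $a_n\in(0,a_0]$, $n\ge1$, with $a_n\to0$ and $\Phi(\sqrt\varepsilon)/b(\varepsilon)\to\infty$. To do so, repeat the value $2^{-j}$ exactly $\lceil jb(4^{-j-2})\rceil$ times for each large $j$. Then $2^{-j-2}<\sqrt\varepsilon\le2^{-j-1}$ implies $\Phi(\sqrt\varepsilon)\ge jb(\varepsilon)\log2$.

Let $\pi$ be the distribution of
$$k=u+a_0\theta_0v+y_\theta,\tag{4}$$
where $\theta_0$ is uniform on $[0,1]$ and independent of $\theta\sim\lambda$. Each such $k$ is a CPS. Since $a_n\to0$, the map $(\theta_0,\theta)\mapsto k$ is continuous from the product topology to $X$. Its range $K$ is thus compact, and $\pi$ is a probe.

Fix $\delta\in(0,1)$ and $x\in X$. By Lemma 1 and Fubini's theorem, $x+\delta k$ is almost surely either outside $C$ or uniformly mixed. For each fixed $\theta_0$, apply Proposition 2 with amplitudes $\delta a_n$. This replaces $\Phi(R\varepsilon)$ by $\Phi(R\varepsilon/\delta)$, which is at least $\Phi(\sqrt\varepsilon)$ for small $\varepsilon$. Hence, for almost every $k$ with $x+\delta k\in W(g)$, the ratio of loss to budget tends to infinity almost surely. So $\pi$ is a $\delta$-witness for $W(g,b)$.

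(ii) Assume (3). Take $I=\{1,\dots,d\}$ and $a_n=1$, and let $V$ be the $d$-dimensional span of the $y_\theta$. The set $C-u$ contains a neighborhood of zero in $V$.

Fix $x\in X$. Since $v\in V$, Lemma 1 shows that the CPSs in $x+V$ that are not uniformly mixed form a Lebesgue null set. Cover $V$ by countably many unit cubes and apply Proposition 2 to each. Here $\Phi(R\varepsilon)\sim d\log(1/\varepsilon)$ for every $R$. Thus almost every $f\in(x+V)\cap W(g)$ satisfies
$$\liminf_{\varepsilon\to0}\frac{L(\varepsilon;f,g)}{\log(1/\varepsilon)}\ge d\qquad\mu_f\text{-a.s.}$$
By (3), such an $f$ is not in $W(g,b)$. Hence $W(g,b)$ is $d$-shy.

Conversely, let $g\in C_{2\eta}$ and suppose that (3) fails. If $W(g,b)$ were $d$-shy, the uniform distribution $\pi$ on some $d$-dimensional ball $K\subseteq C$ would be an $\eta$-witness. For each $c>0$, we have $\Gamma_K(c\varepsilon)\le d\log(1/\varepsilon)+O(1)$. Apply Proposition 1 with $f^*=g$ and $\delta=\eta$, and let $\gamma\to0$ along a sequence. For almost every $k$, we obtain $f_k\in W(g)$ and
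$$\limsup_{\varepsilon\to0}\frac{L(\varepsilon;f_k,g)}{\log(1/\varepsilon)}\le d\qquad\mu_{f_k}\text{-a.s.}$$
Since (3) fails, $f_k\in W(g,b)$ for almost every $k$. This is a contradiction.

(iii) Use (4) with $a_n=a_0n^{-1/\beta}$. Both $\Phi(\varepsilon)$ and $\#\{n:a_n>\varepsilon\}$ are of exact order $\varepsilon^{-\beta}$. Since $N(K,2\varepsilon)\le\prod_{n\ge0}\lceil a_n/\varepsilon\rceil$, we have $\log N(K,\varepsilon)=O(\varepsilon^{-\beta})$. Moreover, $\Phi(R\varepsilon/\delta)/b(\varepsilon)\to\infty$ for all $R$ and $\delta$, so the argument in (i) applies.

For the last assertion, let $g\in C_{2\eta}$ and $\delta\le\eta$. If $\log N(K,\varepsilon)=o(\varepsilon^{-\alpha})$, Proposition 1 with $f^*=g$ gives $f_k\in W(g,b)$ for almost every $k$. □

## 5. Application to repeated games

Consider an infinitely repeated game with perfect monitoring and finitely many players. Each player $j$ has a finite set $A_j$ of at least two actions. Histories are now sequences of action profiles.

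Fix a player $i$. The set $\Sigma_{-i}$ of her opponents' behavior strategy profiles is a closed bounded convex set in the supremum norm, and shyness in it is defined as before. Her prior belief is a profile $\rho\in\Sigma_{-i}$. Say that $\rho$ *uniformly learns* $\sigma_{-i}$ if, for every own strategy $\sigma_i$ and every $j\ne i$, we have $|\sigma_j(h_T)-\rho_j(h_T)|\to0$ almost surely under $(\sigma_i,\sigma_{-i})$.

Proposition 1 is not sufficient here, because its exceptional set of $k$ could depend on $\sigma_i$. The next result has no exceptional set.

**Theorem 3.** *Suppose that $\rho_j(h)[a_j]\ge\eta>0$ for all $j\ne i$, $h$, and $a_j$. Let $0<\delta\le\eta$, and let $K\subseteq\Sigma_{-i}$ be separable in the supremum norm. Then there is $\hat\sigma\in\Sigma_{-i}$ such that, for every $k\in K$, $\rho+\delta(k-\hat\sigma)$ is a strategy profile that $\rho$ uniformly learns. In particular, the set that $\rho$ uniformly learns is not shy.*

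The proof is in Appendix D. To interpret the theorem, write the profile as $(1-\delta)\sigma^*+\delta k$, where $\sigma^*:=(\rho-\delta\hat\sigma)/(1-\delta)$ is a strategy profile. In each period, each opponent's choice is overridden with probability $\delta$ by an unknown rule from $K$. The single profile $\sigma^*$ compensates for all these rules and eventually confirms player $i$'s belief.

Noguchi's set $\mathrm G_{-i}(\{\mathcal P_n\}_n)$ consists of the uniform limits of profiles that are constant on the classes of some $\mathcal P_n$. It is separable, since such profiles with rational values are dense in it. Thus a player who always expects uniform randomization uniformly learns a translated and rescaled copy of each of these sets. They include the Markov strategies of all orders and the finite automaton strategies.

## 6. Concluding remarks

*Almost weak merging.* Noguchi's canonical sets for almost weak merging contain $\mathrm{EG}(\{\mathcal P_i\}_i)$. By Corollary 1, they are not shy either.

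*Merging.* Noguchi also asks for a sharper evaluation of the size of a merged set. The familiar argument that no prior merges with all i.i.d. processes (see Ryabko 2010) supplies one.

Define $\mu_g(\cdot\mid h)$ from $g$ at every history, including null ones. Let $\nu:=\sum_hw_h\mu_g(\cdot\mid h)$, with positive weights summing to one. Suppose that $g$ merges with $f$, so that their conditional probabilities of all events become uniformly close $\mu_f$-almost surely. If $\nu(\mathbf A)=0$, then $\mu_f(\mathbf A\mid h_T)\to0$ almost surely, and hence $\mu_f(\mathbf A)=0$. The merged set therefore lies in the Borel set
$$\{f:\mu_f\ll\nu\}=\{f:\ \sup\nolimits_T\mu_f(h_T)/\nu(h_T)<\infty\quad\mu_f\text{-a.s.}\}.$$

Under a CPS $x+tv$, the time average of $\langle v,e_{s_{T+1}}-x(h_T)\rangle$ converges almost surely to $t$. So the measures on any line $x+\mathbb Rv$ are mutually singular, and $\nu$ dominates only countably many of them. Every merged set is thus contained in a $1$-shy set. For uniformly mixed priors, shyness separates merging from weak merging.

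*The ambient space.* All results here use the linear structure of CPSs and the supremum norm, as in footnote 41 of Noguchi (2015). They make no claim about shyness in other topologies or under the mixture operation on measures.

## Appendix A

I use two standard facts. Hoeffding's lemma states that a random variable $Y$ with values in an interval of length $l$ satisfies $\mathbb E e^{z(Y-\mathbb EY)}\le e^{z^2l^2/8}$. Ville's inequality states that a nonnegative supermartingale starting at $1$ ever reaches $e^t$ with probability at most $e^{-t}$.

**Lemma A.** *Let $\eta>0$ and $\gamma\in(0,1)$.*

*(i) For $p,q\in\Delta_\eta$, we have $|p-q|^2\le D(p\|q)\le|p-q|^2/\eta$. If also $p'\in\Delta_\eta$ and $|p'-p|\le\gamma\eta|p-q|$, then $D(p'\|q)\ge(1-\gamma)D(p\|q)$.*

*(ii) For $f,f'\in C_\eta$, put*
$$\ell_T:=\log\frac{\mu_f(h_T)}{\mu_{f'}(h_T)},\qquad D_T:=\sum_{\tau<T}D(f(h_\tau)\|f'(h_\tau)).$$
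*For any $t>0$, with $\mu_f$-probability at least $1-2e^{-t}$,*
$$|\ell_T-D_T|\le\gamma D_T+\frac{t}{2\gamma\eta^2}\quad\text{for all }T.$$

*Proof.* (i) Pinsker's inequality gives $D(p\|q)\ge\frac12(\sum_s|p[s]-q[s]|)^2$. This is at least $|p-q|^2$, because the coordinates of $p-q$ sum to zero. The upper bound follows from $D(p\|q)\le\sum_s(p[s]-q[s])^2/q[s]$.

The vector $w:=(\log(p[s]/q[s]))_s$ satisfies $|w|\le|p-q|/\eta$. By convexity of $D(\cdot\|q)$,
$$D(p'\|q)\ge D(p\|q)+\langle w,p'-p\rangle\ge D(p\|q)-\gamma|p-q|^2\ge(1-\gamma)D(p\|q).$$

(ii) Condition on $h_T$, and write $p=f(h_T)$ and $q=f'(h_T)$. The increment $Y:=\ell_{T+1}-\ell_T$ has mean $D(p\|q)$ and satisfies $|Y|\le|p-q|/\eta$. Put $z:=2\gamma\eta^2$. By Hoeffding's lemma and (i),
$$\mathbb E\big[e^{\pm z(Y-D(p\|q))}\mid h_T\big]\le e^{z^2|p-q|^2/(2\eta^2)}\le e^{z\gamma D(p\|q)}.$$
Hence $\exp(\pm z(\ell_T-D_T)-z\gamma D_T)$ is a supermartingale for each sign. Apply Ville's inequality to both. □

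## Appendix B

*Proof of Proposition 1(b) and (c).* Let $\mathbb P$ be the joint distribution obtained by drawing $k$ from $\pi$ and then $h_\infty$ from $\mu_{f_k}$. Fix $\gamma\in(0,1)$.

*Step 1.* For each $j\ge2$, partition $K$ into at most $N_j:=N(K,2^{-j})$ Borel cells of diameter at most $2^{-j}$. For a cell $Y$ with $\pi(Y)>0$, define
$$p_Y(h):=\frac{\int_Yf_k(h)\,\mu_{f_k}(h)\,d\pi}{\int_Y\mu_{f_k}(h)\,d\pi}.$$
Then $p_Y\in C_\eta$, and
$$\|p_Y-f_k\|\le2^{-j}\quad\text{for all }k\in Y.\tag{5}$$
Conditional on $k\in Y$, the path has distribution $\mu_{p_Y}=\pi(Y)^{-1}\int_Y\mu_{f_k}\,d\pi$. By (a), $\mu_{p_Y}\le\mu_{f^*}/\pi(Y)$.

*Step 2.* Let $Y_j$ be the cell that contains $k$, and put $t_j:=2\log j$. The event $\pi(Y_j)<e^{-t_j}/N_j$ has probability at most $e^{-t_j}$. Outside this event,
$$\log\frac{\mu_{p_{Y_j}}(h_T)}{\mu_{f^*}(h_T)}\le\log N_j+t_j\quad\text{for all }T.$$
Apply Lemma A(ii) to $(p_Y,f^*)$ conditionally on each cell $Y$. With $\mathbb P$-probability at least $1-3j^{-2}$,
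$$(1-\gamma)\sum_{T\ge0}D\big(p_{Y_j}(h_T)\|f^*(h_T)\big)\le\log N_j+t_j\Big(1+\frac1{2\gamma\eta^2}\Big).\tag{6}$$
By the Borel–Cantelli lemma, almost surely (6) holds for all large $j$.

*Step 3.* Given small $\varepsilon$, choose $j$ with $\gamma\eta\varepsilon/2<2^{-j}\le\gamma\eta\varepsilon$. If $|f_k(h)-f^*(h)|>\varepsilon$, then (5) and Lemma A(i) give
$$D(p_{Y_j}(h)\|f^*(h))\ge(1-\gamma)D(f_k(h)\|f^*(h)).$$
Therefore, almost surely, for all small $\varepsilon$,
$$(1-\gamma)^2L(\varepsilon;f_k,f^*)\le\log N(K,\gamma\eta\varepsilon/2)+O(\log\log(1/\varepsilon)).$$
This proves (c). In particular, the loss is finite for all small $\varepsilon$. By Lemma A(i), each error larger than $\varepsilon$ contributes at least $\min\{1,\varepsilon^2\}$ to it. So there are only finitely many such errors, which proves (b). □

## Appendix C

*Proof of Proposition 2.*

*Step 1 (reduction).* Fix rational numbers $\eta\in(0,1/(2\#S))$ and $\gamma\in(0,1/5)$. Put
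$$\Theta:=\{\theta:f_\theta\in C_{2\eta}\},\qquad R:=\exp\big(4/(\gamma\eta)\big).$$
Define $g'(h):=g(h)$ if $g(h)\in\Delta_\eta$, and $g'(h):=u(h)$ otherwise. Let $L'(\varepsilon)$ be $L(\varepsilon;f_\theta,g')$ without the truncation at $1$.

Suppose that $\theta\in\Theta$ and $f_\theta\in W(g)$. Almost surely, at all late dates, $g'$ agrees with $g$ and the divergence is below $1$. Hence $L'(\varepsilon)-L(\varepsilon;f_\theta,g)$ is almost surely bounded in $\varepsilon$.

There are countably many pairs $(\eta,\gamma)$, and $\Phi(\varepsilon)\to\infty$. It therefore suffices to prove that, for almost every $\theta\in\Theta$, $\mu_{f_\theta}$-almost surely,
$$L'(\varepsilon)\ge(1-5\gamma)\Phi(2R\varepsilon)\quad\text{for all small }\varepsilon.\tag{7}$$
Let $\mathbb P$ be the measure $\mathbf 1_\Theta(\theta)\,\lambda(d\theta)\,\mu_{f_\theta}(dh_\infty)$, which has total mass at most one.

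*Step 2 (estimating $\theta$).* For large $j$, define
$$I_j:=\{n\in I:2^ja_n\ge R\},\qquad d_j:=\#I_j,\qquad G_j:=\sum_{n\in I_j}\log(2^ja_n).$$
The set $I_j$ is finite, and
$$d_j\le\gamma\eta G_j/4,\qquad G_j\ge\Phi(R2^{-j}),\qquad G_j\ge\log(2^ja_1).\tag{8}$$
For $n\in I_j$, let $J_n$ consist of the first $4^j$ dates in $\mathbb T_n$, and let $J:=\bigcup_{n\in I_j}J_n$. Define
$$\xi_n:=2^{-j}\sum_{T\in J_n}\langle v,e_{s_{T+1}}-x(h_T)\rangle-2^ja_n\theta_n,\qquad \mathbf B:=\Big\{\sum_{n\in I_j}|\xi_n|\le\gamma G_j\Big\}.$$

For $\theta\in\Theta$, we have $\xi_n=2^{-j}\sum_{T\in J_n}\langle v,e_{s_{T+1}}-f_\theta(h_T)\rangle$. Thus, for any choice of signs, $\sum_n\pm\xi_n$ is a sum of $d_j4^j$ martingale differences. Each lies conditionally in an interval of length $2^{1-j}$. Hoeffding's lemma bounds the expectation of $\exp(\sum_n\pm\xi_n)$ by $e^{d_j/2}$.

Summing over the choices of signs gives $\int e^{\sum_n|\xi_n|}d\mathbb P\le2^{d_j}e^{d_j/2}\le e^{2d_j}$. By Markov's inequality and (8),
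$$\mathbb P(\mathbf B^c)\le e^{-\gamma G_j/2}.\tag{9}$$

*Step 3 (a comparison measure).* For every $\theta\in[0,1]^I$, define $q_\theta\in C_\eta$ as follows. For $T\in J$, let $q_\theta(h_T):=g'(h_T)$. For $T\notin J$, let $q_\theta(h_T)$ be the Euclidean projection of $f_\theta(h_T)$ on $\Delta_\eta$. Put $\mathbb Q:=\lambda(d\theta)\,\mu_{q_\theta}(dh_\infty)$.

Let $\tau_n:=1+\max J_n$. Every date in $\mathbb T_n$ before $\tau_n$ lies in $J$, so $q_\theta$ does not involve $\theta_n$ before date $\tau_n$. Under $\mathbb Q$, therefore, $\theta_n$ is uniform and independent of $(\theta_{-n},h_{\tau_n})$.

Take the $n\in I_j$ with the largest $\tau_n$. The pair $(\theta_{-n},h_{\tau_n})$ determines every other $\xi_m$, and it determines the sum in the definition of $\xi_n$. For every real $z$,
$$\int_0^1e^{-|z-2^ja_n\theta_n|}\,d\theta_n\le\frac{2}{2^ja_n}.$$
Integrate out this $\theta_n$, and repeat in decreasing order of $\tau_n$. We obtain $\int e^{-\sum_n|\xi_n|}d\mathbb Q\le2^{d_j}e^{-G_j}$. Hence
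$$\mathbb Q(\mathbf B)\le e^{d_j-(1-\gamma)G_j}.$$

Let $\tau:=\max_n\tau_n$ and, for $\theta\in\Theta$, let $\ell:=\log(\mu_{f_\theta}(h_\tau)/\mu_{q_\theta}(h_\tau))$. The event $\mathbf B$ depends only on $(\theta,h_\tau)$. A change of measure and (8) give
$$\mathbb P\big(\mathbf B\cap\{\ell\le(1-2\gamma)G_j\}\big)\le e^{(1-2\gamma)G_j}\,\mathbb Q(\mathbf B)\le e^{-\gamma G_j/2}.\tag{10}$$

*Step 4 (from likelihood to loss).* For $\theta\in\Theta$, the CPSs $f_\theta$ and $q_\theta$ agree at dates outside $J$. Put $D_J:=\sum_{T\in J}D(f_\theta(h_T)\|g'(h_T))$. Lemma A(ii) with $t=2\gamma^2\eta^2G_j$ gives
$$\mathbb P\big(\ell>(1+\gamma)D_J+\gamma G_j\big)\le2e^{-2\gamma^2\eta^2G_j}.\tag{11}$$
By (8), $G_j$ grows at least linearly in $j$. So the bounds in (9)–(11) are summable. Thus, $\mathbb P$-almost everywhere, for all large $j$,
$$D_J\ge\frac{1-3\gamma}{1+\gamma}\,G_j\ge(1-4\gamma)G_j.$$

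By Lemma A(i), the dates in $J$ with error at most $2^{-j}$ contribute at most $d_j4^j\cdot4^{-j}/\eta\le\gamma G_j$ to $D_J$. Consequently,
$$L'(2^{-j})\ge(1-5\gamma)G_j\ge(1-5\gamma)\Phi(R2^{-j}).$$
Both $L'$ and $\Phi$ are nonincreasing. Choosing $j$ with $2^{-j-1}<\varepsilon\le2^{-j}$ yields (7). □

## Appendix D

*Proof of Theorem 3.* We may assume that $K$ is nonempty. I construct $\hat\sigma_j$ separately for each opponent $j$.

*Step 1.* Let $(k^n,r_n)_{n\ge1}$ enumerate the pairs in which $k^n$ belongs to a fixed countable dense subset of $K$ and $r_n\in\{1,1/2,1/3,\dots\}$. Define the nonempty compact convex sets
$$B_n(h):=\{p\in\Delta(A_j):|p-k^n_j(h)|\le r_n\}.$$
I recursively define positive weights $w_n(h)$ that sum to one, starting from $2^{-n}$ at the null history.

Given the weights at $h$, let $\hat\sigma_j(h)$ minimize
$$\sum_nw_n(h)\operatorname{dist}(p,B_n(h))^2\quad\text{over }p\in\mathbb R^{A_j}.$$
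This function is coercive. It is also continuously differentiable, since the gradients of the squared distances are continuous and uniformly bounded on bounded sets.

Let $z_n(h)$ be the projection of $\hat\sigma_j(h)$ on $B_n(h)$ minus $\hat\sigma_j(h)$. The first-order condition is
$$\sum_nw_n(h)z_n(h)=0.\tag{12}$$
Thus $\hat\sigma_j(h)$ is an average of its projections, and it lies in $\Delta(A_j)$.

For an action profile $a$, set
$$w_n(h*a):=w_n(h)(1+y_n),\qquad y_n:=\frac\delta4\,\langle z_n(h),e_{a_j}-\rho_j(h)\rangle.$$
The simplex has diameter $\sqrt2$, so $|y_n|\le1/2$ and $y_n^2\le\delta^2|z_n(h)|^2/8$. The new weights are therefore positive. They sum to one by (12).

*Step 2.* Fix $k\in K$ and any $\sigma_i$. Since $\delta\le\eta$, $\sigma_{-i}:=\rho+\delta(k-\hat\sigma)$ is a strategy profile. Take any $n$ with $\|k_j-k_j^n\|\le r_n$. Then $k_j(h)\in B_n(h)$ for every $h$, and the projection inequality gives
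$$\langle z_n(h),k_j(h)-\hat\sigma_j(h)\rangle\ge|z_n(h)|^2.$$
Under $(\sigma_i,\sigma_{-i})$, it follows that $\mathbb E[y_n\mid h]\ge\delta^2|z_n(h)|^2/4$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\mathbb E\big[\log w_n(h_{T+1})-\log w_n(h_T)\mid h_T\big]\ge\delta^2|z_n(h_T)|^2/8.$$

The weight $w_n$ starts at $2^{-n}$ and never exceeds one. Summing over $T$ gives
$$\mathbb E\sum_T|z_n(h_T)|^2\le\frac{8n\log2}{\delta^2}.$$
Hence $z_n(h_T)\to0$ almost surely, and so $\limsup_T|k_j(h_T)-\hat\sigma_j(h_T)|\le2r_n$. We may take $r_n$ arbitrarily small. Therefore
$$|\sigma_j(h_T)-\rho_j(h_T)|=\delta\,|k_j(h_T)-\hat\sigma_j(h_T)|\to0\quad\text{a.s.}$$

Finally, compact sets are separable. The uniformly learned set thus contains a translate of $\delta K$ for every compact $K\subseteq\Sigma_{-i}$, and no superset of it has a $\delta$-witness. □

## References

Anderson, Robert M. and William R. Zame (2001), "Genericity with infinitely many parameters." *Advances in Theoretical Economics*, 1, 1–62.

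Belot, Gordon (2020), "Absolutely no free lunches!" arXiv:2005.04791.

Dekel, Eddie and Yossi Feinberg (2006), "Non-Bayesian testing of a stochastic prediction." *Review of Economic Studies*, 73, 893–906.

Kalai, Ehud and Ehud Lehrer (1994), "Weak and strong merging of opinions." *Journal of Mathematical Economics*, 23, 73–86.

Kosoy, Vanessa (2017), "Forecasting using incomplete models." arXiv:1705.04630.

Miller, Ronald I. and Chris W. Sanchirico (1997), "Almost everybody disagrees almost all the time: The genericity of weakly merging nowhere." Discussion Paper 9697-25, Columbia University.

Noguchi, Yuichi (2015), "Merging with a set of probability measures: A characterization." *Theoretical Economics*, 10, 411–444.

Rissanen, Jorma (1986), "Stochastic complexity and modeling." *Annals of Statistics*, 14, 1080–1100.

Ryabko, Daniil (2010), "On finding predictors for arbitrary families of processes." *Journal of Machine Learning Research*, 11, 581–602.

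Stinchcombe, Maxwell B. (n.d.), "Some genericity analyses in nonparametric statistics." Working paper, University of Texas at Austin.

Vovk, Vladimir, Akimichi Takemura, and Glenn Shafer (2005), "Defensive forecasting." In *Proceedings of the Tenth International Workshop on Artificial Intelligence and Statistics*, 365–372.

Yang, Yuhong and Andrew Barron (1999), "Information-theoretic determination of minimax rates of convergence." *Annals of Statistics*, 27, 1564–1599.
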